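\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\average}{average}
\newcommand{\avg}{\average_{j\in\{0,\ldots,k\}}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Ek}[1]{\mathbb{E}_k\!\left[#1\right]}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\kap}[1]{\kappa_{\mathrm{#1}}}
\newcommand{\alg}{\textsf{ADAGB2}}
\newcommand{\ada}{\textsf{AdaGrad}}

\title{A Short Pathwise Proof of the Complexity of\\
Stochastic Second-Order AdaGrad with Bound Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the $\calO(\epsilon^{-2})$ complexity theorem of
Bellavia, Gratton, Morini and Toint for \alg, a stochastic \ada\ method for
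nonconvex bound-constrained problems that may use curvature. The net effect of
an iteration on the objective function is bounded by an integral between the old
and the new \ada\ weights. Adding these integrals gives an explicit bound on the
weights, valid on every run and linear in the gradient errors. The theorem
follows by taking one expectation. The argument needs no summation lemma, no
reduction to a scalar weight, no Jensen inequality and no solution of an implicit
inequality. Under the original assumptions, it gives the result in the 1-norm
rather than the 2-norm, and with a smaller constant.
\end{abstract}

{\small\noindent\textbf{Keywords:} AdaGrad, complexity, bound constraints,
stochastic nonconvex optimization.}

\section{Introduction}

The \ada\ method \cite{DHS11,MS10} scales each variable by a weight built from
past gradients, and so needs neither function values nor a Lipschitz constant.
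Bellavia, Gratton, Morini and Toint \cite{BGMT} extended it to an algorithm,
\alg, which accepts bounds on the variables, approximate Hessians and biased
random gradients. Their main result \cite[Theorem~3.4]{BGMT} states that, under a
condition on the gradient error along the step, the expected average norm of the
approximate projected gradients up to iteration $k$ is at most
$\kap{conv}/\sqrt{k+1}$, for an explicit constant $\kap{conv}$. Their
$\calO(\epsilon^{-2})$ bounds for the true criticality measure are deduced from it.

The stages of their proof are listed in Table~\ref{tab}. Three features account
for most of its length.
\begin{itemize}
\item The decrease of the quadratic model is obtained through two successive case
distinctions.
\item The first-order gains and the second-order losses are summed separately,
with different tools. To compare the two sums, the $n$ weights are replaced by a
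single scalar one.
\item The comparison has the unknown on both sides, once inside the expectation
of a logarithm. Jensen's inequality brings it to the form $at\le b+c\log t$,
which a further lemma solves.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Stage & In \cite{BGMT} & In this paper\\
\hline
Model decrease & two cases for $s^L_{k,i}$, two for $\gamma_k$ (Lemma 3.1)
  & one trial point\\
Summation & logarithmic sum lemma (Lemma 3.3, from \cite{WWB20}),
  & one integral\\
 & and a separate estimate of the gains & \\
Reduction to a scalar weight & inequalities (26) and (27) & not needed\\
Jensen's inequality & inequality (28) & not needed\\
Solving $at\le b+c\log t$ & Lemma 3.2 & not needed\\
Expectations & carried throughout & taken once, at the end\\
\end{tabular}
\caption{\label{tab}The two proofs of \cite[Theorem~3.4]{BGMT}.}
\end{table}

Our proof compares gain and loss \emph{before} summing and before taking any
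expectation. Suppose an iteration raises a weight by $h$, to the value $w$. After
scaling, that variable contributes a gain of at least $2h$ and a loss of at most
$\theta h/w$, where $\theta$ is a constant. We keep half of the gain to measure
the growth of the weight. The remaining net loss $(\theta/w-1)h$ is a term of a
lower Riemann sum for the decreasing function $\theta/t-1$. Whatever the oracle
returns, these terms cannot add up to more than the area under the positive part
of that function to the right of the initial weight, which is a constant.

The problem under study is
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad
\calF=\{x\in\mathbb{R}^n \mid l_i\le x_i\le u_i,\ i=1,\ldots,n\},
\end{equation}
where $f$ need not be convex and the bounds may be infinite. At an iterate $x_k$,
we write $G_k=\nabla f(x_k)$, and $g_k$ for the random estimate of $G_k$ supplied
by the oracle. Expectation and probability given $g_0,\ldots,g_{k-1}$ are written
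$\mathbb{E}_k$ and $\mathbb{P}_k$. The Euclidean norm is $\|\cdot\|$, the 1-norm
is $\|\cdot\|_1$, and $P_{\mathcal C}$ is the Euclidean projection onto
$\mathcal C$.

\subsection{Related works}

We know of no proof of the theorem other than that in \cite{BGMT}. The closest
analysis is that of Gratton and Toint \cite{GT26}, which covers a wide class of
preconditioners for unconstrained first-order methods. For diagonal \ada\ it
works with the sum of the weights, as we do. It still estimates the two sums
separately, and its central inequality bounds the expected weights in terms of
their expected logarithms. Wang and Yurtsever \cite{WY26} give a simplified
analysis of an adaptive proximal method, in which the noise is likewise bounded
through the logarithm of the expected weight. Neither paper covers the
second-order steps of \alg. Other \ada\ variants for bound constraints are studied
in \cite{GJKT,Ser26}.

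The elementary devices used below are known. The two-sided estimate
\eqref{twosided} is standard in the \ada\ literature; see for instance the proof
of \cite[Lemma~5]{PWY26}. Sums of \ada\ type are compared with integrals in
\cite{LO19,WWB20}. The idea that losses matter only while a weight is below a
threshold appears in \cite{LYC18,WWB20} and, variable by variable for convex
problems, in \cite{ENV21,TP21}. These papers split the iterations at the time the
threshold is crossed, which our integral makes unnecessary. Rates in the 1-norm
for unconstrained \ada\ were obtained in \cite{JMM24,LPZ24}, and testing the
Cauchy point against a trial step is classical in trust-region theory
\cite{CGT00}. Finally, our starting inequality \eqref{descent} is a pathwise form
of \cite[(24)]{BGMT}, with a better constant. What we contribute is the short
route to that inequality, and from it to the theorem.

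\subsection{Summary of contributions}

\begin{enumerate}
\item We prove \cite[Theorem~3.4]{BGMT}, including its explicit constant, without
using any lemma of \cite{BGMT} or of the \ada\ literature.
\item The proof gives a deterministic inequality, \eqref{pathwise}, which holds
for arbitrary gradient estimates. Probability enters only through linearity of
the expectation.
\item The conclusion is stronger than the original. It holds in the 1-norm, the
factor $\varsigma^{-2}$ in the constant becomes $\varsigma^{-1/2}$ (where
$\sqrt\varsigma$ is the initial weight), and the term of order $n\log n$ becomes
one of order $n$.
\end{enumerate}
The algorithm is recalled in Section~\ref{sec:algo}, and Section~\ref{sec:conv}
contains the whole proof. The bounds of \cite{BGMT} on the true criticality
measure are recovered in Section~\ref{sec:true}, and Section~\ref{sec:concl}
concludes.

\section{The algorithm}\label{sec:algo}

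The method is Algorithm~2.1 of \cite{BGMT}, with a name given to its quadratic
model.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 2.1: \alg}
\begin{description}
\item[Step 0: Initialization.] Fix $\varsigma,\tau\in(0,1]$, $\kappa_s\ge1$ and a
point $x_{\rm ini}$. Let $x_0=P_\calF(x_{\rm ini})$, $k=0$ and
$w_{-1,i}=\sqrt\varsigma$ for all $i$.
\item[Step 1: First-order step.] Obtain $g_k$ from the oracle and let
\begin{equation}\label{dwD}
d_k=P_\calF(x_k-g_k)-x_k,\qquad
w_{k,i}=\sqrt{w_{k-1,i}^2+d_{k,i}^2},\qquad
\Delta_{k,i}=\frac{|d_{k,i}|}{w_{k,i}}.
\end{equation}
With $\calB_k=\{x \mid |x_i-x_{k,i}|\le\Delta_{k,i}\text{ for all }i\}$, let
$s_k^L=P_{\calF\cap\calB_k}(x_k-g_k)-x_k$.
\item[Step 2: Second-order step.] Pick a symmetric matrix $B_k$ and define
$m_k(s)=g_k^Ts+\frac12s^TB_ks$. Let $s_k^Q=\gamma_ks_k^L$, where
\begin{equation}\label{gamma}
\gamma_k=\min\left[1,\frac{-g_k^Ts_k^L}{(s_k^L)^TB_ks_k^L}\right]
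\ \text{ if }(s_k^L)^TB_ks_k^L>0,\qquad \gamma_k=1\ \text{ otherwise.}
\end{equation}
Take any $s_k$ satisfying
\begin{equation}\label{step}
x_k+s_k\in\calF,\qquad
|s_{k,i}|\le\kappa_s\Delta_{k,i}\ \text{ for all }i,\qquad
m_k(s_k)\le\tau\,m_k(s_k^Q).
\end{equation}
\item[Step 3: Loop.] Let $x_{k+1}=x_k+s_k$, replace $k$ by $k+1$ and return to
Step~1.
\end{description}
\end{minipage}}
\end{center}

\noindent
Three properties can be read off these definitions.
\begin{enumerate}
\item Every iterate is feasible. Hence $d_{k,i}$ is $-g_{k,i}$ truncated to the
interval $[l_i-x_{k,i},u_i-x_{k,i}]$, which contains zero. It thus lies between
$0$ and $-g_{k,i}$, and
\begin{equation}\label{gd}
g_{k,i}\,d_{k,i}\le-d_{k,i}^2.
\end{equation}
\item Truncating successively to two intervals containing zero is the same as
truncating to their intersection. So $s^L_{k,i}$ is $d_{k,i}$ truncated to
$[-\Delta_{k,i},\Delta_{k,i}]$, that is
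\begin{equation}\label{sL}
s_{k,i}^L=\frac{d_{k,i}}{\max[1,w_{k,i}]}.
\end{equation}
\item In particular $g_k^Ts_k^L\le0$, so the value $\gamma_k$ in \eqref{gamma}
minimizes $m_k(\gamma s_k^L)$ over $\gamma\in[0,1]$.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We number the assumptions as in \cite{BGMT}.
\begin{description}
\item[AS.1:] \textit{$\calF$ is nonempty and $f$ is continuously differentiable on
an open set containing $\calF$.}
\item[AS.2:] \textit{For some $L\ge0$,
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ whenever $x,y\in\calF$.}
\item[AS.3:] \textit{For some $\kappa_B\ge1$, $\|B_k\|\le\kappa_B$ at every
iteration.}
\item[AS.4:] \textit{For some $f_{\rm low}$, $f\ge f_{\rm low}$ on $\calF$.}
\item[AS.5:] \textit{For some $\kappa_{Gg}\ge0$,
$\Ek{|(G_k-g_k)^Ts_k|}\le\kappa_{Gg}^2\,\Ek{\|s_k\|^2}$ at every iteration.}
\end{description}
Each is implied by its counterpart in \cite{BGMT}, where $f$ is moreover taken to
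be twice continuously differentiable. We set $\Gamma_0=f(x_0)-f_{\rm low}$ and
\[
\kappa_*=\kappa_s^2\left(\kappa_{Gg}^2+\tfrac12(\kappa_B+L)\right)\ge\tfrac12,
\qquad
\kappa_m=\frac{4\kappa_B}{\tau\sqrt\varsigma}\ge4,
\qquad
\theta=2\kappa_*\kappa_m .
\]
The oracle's error appears only through the numbers
\[
e_j=(G_j-g_j)^Ts_j-\kappa_{Gg}^2\|s_j\|^2 .
\]
When AS.5 is not assumed, $\kappa_{Gg}$ may be any nonnegative constant in these
definitions. We start with the decrease of the model.

\begin{lemma}\label{lem}
Under AS.3, every iteration $j$ satisfies
$\displaystyle\ m_j(s_j)\le-\frac{2}{\kappa_m}\sum_{i=1}^n\frac{d_{j,i}^2}{w_{j,i}}$.
\end{lemma}

\begin{proof}
Let $D=\sum_id_{j,i}^2/\max[1,w_{j,i}]$. By \eqref{gd} and \eqref{sL},
$g_j^Ts_j^L\le-D$ and $\|s_j^L\|^2\le D$. Using \eqref{step} and comparing the
minimizer $\gamma_j$ with $1/\kappa_B\in[0,1]$, we get
\[
m_j(s_j)\le\tau\,m_j(s_j^Q)\le\tau\,m_j(s_j^L/\kappa_B)
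\le\tau\left(-\frac{D}{\kappa_B}+\frac{D}{2\kappa_B}\right)
=-\frac{\tau D}{2\kappa_B}.
\]
The claim follows because $\max[1,w_{j,i}]\le w_{j,i}/\sqrt\varsigma$.
\end{proof}

This is all we need for the main result. Since $\|d_j\|\le\|d_j\|_1$,
\cite[Theorem~3.4]{BGMT} is contained in \eqref{rate} and \eqref{kconv}.

\begin{theorem}\label{thm}
Let \alg\ be applied to \eqref{problem} under AS.1--AS.4. Then, on every run and
for every $k\ge0$,
\begin{equation}\label{pathwise}
\sqrt{k+1}\,\avg\|d_j\|_1\;\le\;\sum_{i=1}^nw_{k,i}
\;\le\;\kappa_w+\kappa_m\sum_{j=0}^ke_j,
\end{equation}
where
$\kappa_w=\kappa_m\Gamma_0+n\theta\left[\log(\theta/\sqrt\varsigma)-1\right]+2n\sqrt\varsigma$.
If AS.5 holds as well, then
\begin{equation}\label{rate}
\E{\avg\|d_j\|_1}\le\frac{\kappa_w}{\sqrt{k+1}}.
\end{equation}
Moreover,
\begin{equation}\label{kconv}
\kappa_w\le\kap{conv}\stackrel{\rm def}{=}
\frac{4\kappa_B}{\tau\varsigma^2}\left\{1+\Gamma_0+2n\kappa_*
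\left[\log\left(\frac{8n\kappa_*\kappa_B}{\tau\varsigma^{5/2}}\right)-1\right]\right\}.
\end{equation}
\end{theorem}

\begin{proof}
As $\calF$ is convex, AS.1 and AS.2 give the usual bound
$f(x_{j+1})\le f(x_j)+G_j^Ts_j+\frac L2\|s_j\|^2$. Using AS.3, and then
Lemma~\ref{lem} and $|s_{j,i}|\le\kappa_s|d_{j,i}|/w_{j,i}$, we obtain
\begin{equation}\label{descent}
f(x_{j+1})-f(x_j)-e_j
\le m_j(s_j)+\frac{\kappa_*}{\kappa_s^2}\|s_j\|^2
\le\frac1{\kappa_m}\sum_{i=1}^n
\left(\frac{\theta}{2w_{j,i}}-2\right)\frac{d_{j,i}^2}{w_{j,i}}.
\end{equation}
Let $h_{j,i}=w_{j,i}-w_{j-1,i}\ge0$. Since
$d_{j,i}^2=h_{j,i}(w_{j,i}+w_{j-1,i})$ by \eqref{dwD},
\begin{equation}\label{twosided}
h_{j,i}\le\frac{d_{j,i}^2}{w_{j,i}}\le2h_{j,i}.
\end{equation}
Apply the upper bound to the term containing $\theta$ in \eqref{descent}, and the
lower bound to the other term. The $i$-th summand is then at most
\[
\left(\frac{\theta}{w_{j,i}}-1\right)h_{j,i}-h_{j,i}
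\;\le\;\int_{w_{j-1,i}}^{w_{j,i}}\left(\frac\theta t-1\right)dt-h_{j,i},
\]
because the integrand is decreasing. Now multiply \eqref{descent} by $\kappa_m$
and sum over $j=0,\ldots,k$. The function values, the integrals and the $h_{j,i}$
all telescope, and AS.4 gives
\[
\sum_{i=1}^n(w_{k,i}-\sqrt\varsigma)
\le\kappa_m\Big(\Gamma_0+\sum_{j=0}^ke_j\Big)
+\sum_{i=1}^n\int_{\sqrt\varsigma}^{w_{k,i}}\left(\frac\theta t-1\right)dt .
\]
The integrand is positive for $t<\theta$ and negative for $t>\theta$. Each
integral is therefore at most the one with upper limit $\theta$, which equals
$\theta[\log(\theta/\sqrt\varsigma)-1]+\sqrt\varsigma$. This proves the second
inequality in \eqref{pathwise}. The first is the Cauchy--Schwarz inequality
$\sum_{j=0}^k|d_{j,i}|\le\sqrt{k+1}\,w_{k,i}$, summed over $i$.

Since $\Delta_{j,i}\le1$, we have $\|s_j\|^2\le n\kappa_s^2$. Under AS.5, $e_j$ is
thus integrable and $\E{e_j}\le0$. Taking the expectation of \eqref{pathwise}
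gives \eqref{rate}.

It remains to compare the constants. From $\log n\ge1-1/n$ we get
$2n\sqrt\varsigma/\kappa_m\le n\le1+2n\kappa_*\log n$, whence
\[
\kappa_w\le\frac{4\kappa_B}{\tau\sqrt\varsigma}\left\{1+\Gamma_0+2n\kappa_*
\left[\log\left(\frac{8n\kappa_*\kappa_B}{\tau\varsigma}\right)-1\right]\right\}.
\]
The logarithm is at least $\log4>1$ and $\varsigma\le1$, so \eqref{kconv} follows.
\end{proof}

The true criticality measure for \eqref{problem} is the norm of
\[
\Xi_k=P_\calF(x_k-G_k)-x_k .
\]
With exact gradients we obtain the following form of
\cite[Corollary~3.5]{BGMT}.

\begin{corollary}
If AS.1--AS.4 hold and $g_j=G_j$ for all $j$, then
$\avg\|\Xi_j\|_1\le\kappa_w/\sqrt{k+1}$, where $\kappa_w$ is evaluated at
$\kappa_{Gg}=0$.
\end{corollary}

\begin{proof}
Here $d_j=\Xi_j$ and $e_j=0$ in \eqref{pathwise}.
\end{proof}

Other error models need no new argument, because \eqref{pathwise} is linear in the
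$e_j$. For instance, the appendix of \cite{BGMT} adds a number $\kappa_QQ_k\ge0$
to the right-hand side of AS.5. Then $\E{e_j}\le\kappa_QQ_j$, and \eqref{rate}
holds with $\kappa_w+\kappa_m\kappa_Q\sum_{j=0}^kQ_j$ in place of
$\kappa_w$.\footnote{In \cite[Theorem~A.2]{BGMT} the term $\kappa_Q\sum_jQ_j$ is
printed without a factor such as $\kappa_m$, but one is needed. Take $f=0$ on
$\calF=\mathbb{R}$, $g_j=1$, $B_j=0$, $s_j=\tau s_j^L$, $\kappa_{Gg}=0$,
$\kappa_Q=1$ and $Q_j=\tau/\sqrt{j+1}$. Then $|d_j|=1$ for all $j$, while
$\sum_{j=0}^kQ_j\le2\tau\sqrt{k+1}$. The printed bound thus fails for large $k$
if $\tau<\frac12$.}

\section{First-order optimality for the true problem}\label{sec:true}

For completeness, we now deduce Theorem~4.2 and Corollary~4.4 of \cite{BGMT}, with
$\kappa_w$ in place of $\kap{conv}$. The deduction is essentially theirs. All it
requires is the bound
\begin{equation}\label{triangle}
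\|\Xi_j\|\le\|d_j\|+\|P_\calF(x_j-G_j)-P_\calF(x_j-g_j)\|\le\|d_j\|+\|g_j-G_j\|,
\end{equation}
which holds because $P_\calF$ is nonexpansive, and which also appears in their
proof.

\begin{theorem}\label{thm:true}
Let \alg\ be applied to \eqref{problem} under AS.1--AS.5.
Then\footnote{The error term in \cite[Theorem~4.2]{BGMT} is printed with the index
$k$ inside the average over $j$. We read it as $j$, as its proof requires.}
\[
\avg\E{\|\Xi_j\|}\le\frac{\kappa_1\kappa_w}{\sqrt{k+1}}
+\kappa_2\avg\E{\|g_j-G_j\|}+\kappa_3
\]
in each of the following cases, where the conditions are imposed at every
iteration and their constants are nonnegative.
\begin{description}
\item[Coherently distributed:] $(\kappa_1,\kappa_2,\kappa_3)=(\kap{opt},0,0)$ if
$\E{\|\Xi_k\|}\le\kap{opt}\E{\|d_k\|}$.
\item[Controlled error:] $(\kappa_1,\kappa_2,\kappa_3)=(1+\kap{err1},0,0)$ if
$\Ek{\|g_k-G_k\|}\le\kap{err1}\Ek{\|d_k\|}$.
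\item[Probabilistic error control:]
$(\kappa_1,\kappa_2,\kappa_3)=(1+\kap{pec},0,(1-p)\kap{err2})$ if
\[
\|g_k-G_k\|\le\kap{err2}\quad\text{and}\quad
\mathbb{P}_k\big[\|g_k-G_k\|\le\kap{pec}\|d_k\|\big]\ge p .
\]
\item[General:] $(\kappa_1,\kappa_2,\kappa_3)=(1,1,0)$ with no further condition.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{rate}, it is enough to check that
$\E{\|\Xi_j\|}\le\kappa_1\E{\|d_j\|}+\kappa_2\E{\|g_j-G_j\|}+\kappa_3$ for each $j$.
In the first case this is the hypothesis. In the others it follows by taking the
expectation of \eqref{triangle}. For the third case, note that
$\|g_j-G_j\|-\kap{pec}\|d_j\|$ never exceeds $\kap{err2}$ and is positive with
probability at most $1-p$.
\end{proof}

The conditional root mean square error dominates $\Ek{\|g_k-G_k\|}$, so the
controlled-error case also contains \cite[Corollary~4.3]{BGMT}. The
$\calO(\epsilon^{-2})$ bound in probability comes last.

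\begin{corollary}
Let $\epsilon>0$ and $\delta\in(0,1)$. In the first two cases of
Theorem~\ref{thm:true},
\[
\mathbb{P}\left[\min_{j\in\{0,\ldots,k\}}\|\Xi_j\|\le\epsilon\right]\ge1-\delta
\qquad\text{whenever}\qquad
k+1\ge\left(\frac{\kappa_1\kappa_w}{\delta\epsilon}\right)^2 .
\]
\end{corollary}

\begin{proof}
The minimum is at most the average, whose expectation is at most
$\kappa_1\kappa_w/\sqrt{k+1}\le\delta\epsilon$. Apply Markov's inequality.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

The complexity theory of \alg\ rests on the single deterministic inequality
\eqref{pathwise}: the weights can grow only in proportion to the initial
optimality gap, a fixed area for each variable, and the accumulated gradient
errors along the steps. Assumption AS.5 serves only to make the last contribution
nonpositive in expectation.

Since \eqref{pathwise} holds on every run, any tail bound on $\sum_je_j$ transfers
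directly to the average of the $\|d_j\|_1$. It would be of interest to find
practical oracles for which this improves the dependence on $\delta$, and to see
whether the same argument extends to methods with momentum.

\end{document}
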